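\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Ds}{\mathcal{D}}
\newcommand{\As}{\mathcal{A}}
\newcommand{\DecCE}{\mathrm{DecCE}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ERM}{\mathrm{ERM}}

\title{Persuasive Prediction via a Single Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In persuasive prediction, a sender learns from data a forecast that steers a population of receivers, subject to the forecast being decision calibrated. Tang, Zhang, Fang and Wu proved that their oracle-efficient algorithm \texttt{PerDecCal} finds a nearly optimal forecast of this kind. Their proof builds an approximate equilibrium of a Lagrangian game, transfers it from the sample to the distribution, and converts it into a solution of the sender's problem.

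We give a short, self-contained proof of their theorem, for the same algorithm and with the same bounds. It uses no duality, equilibrium, regret bound or quoted concentration inequality. We observe that the algorithm minimizes the largest of a list of losses. One elementary lemma, applied first to the sample and then to the rounds, bounds both the statistical and the optimization error. The same lemma shows that a different update rule lowers both the sample size and the number of oracle calls from order $\epsilon^{-4}$ to order $\epsilon^{-2}$.
\end{abstract}

\section{Introduction}

An informed party can influence the decisions of others by choosing what to tell them. In Bayesian persuasion \citep{kg11}, the receiver can interpret the sender's message because the two share a prior. When the sender observes a rich feature vector, that prior may be impossible to learn from the available data.

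\paragraph{Persuasive prediction problem.}
\citet{tzfw25} replace the common prior with \emph{decision calibration} \citep{zhao21}. The sender publishes a forecast of an outcome, and the forecast must be unbiased on each event of the form ``receiver $i$ chooses action $a$''. Among such forecasts, the sender wants the one whose induced actions it likes best. Their main theorem (Theorem~3.1 there) says that the algorithm \texttt{PerDecCal} solves this problem to accuracy $\epsilon$ over mixtures of a finite class, with a sample size that does not depend on the feature space.

The statement concerns only the predictor. Its proof concerns a pair of strategies in a game, and establishes guarantees for both players under two distributions. \textit{Can the predictor be analyzed directly?}

\subsection{Our Results and Techniques}

We prove the main theorem of \citet{tzfw25} in full, with explicit constants (Theorem~\ref{thm:main}). Their paper has a few misprints and leaves the Hedge update implicit; Appendix~\ref{app:conventions} records how we read it.

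\paragraph{One objective in place of a game.}
Subtracting a small multiple of the sender's utility from every calibration constraint does not change the normalized weights that Hedge assigns to the constraints. After this shift, \texttt{PerDecCal} is, round for round, the usual method for minimizing the largest of several losses. Both the utility guarantee and the calibration guarantee can be read from one bound on that largest loss. This removes three parts of the original proof: the passage from regret to equilibrium, the transfer of the equilibrium to the true distribution, and the case analysis that turns an equilibrium into a solution.

\paragraph{One lemma for the sample and the rounds.}
The original proof also imports the regret bound for Hedge and Hoeffding's inequality. We replace both with Lemma~\ref{lem:potential}, which follows from $e^z\le 1+z+z^2$ and Markov's inequality. Its hypothesis holds for the sample by independence, and for the rounds by optimality of the oracle. No other result is quoted.

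\paragraph{Faster rates without a dual bound.}
The proof shows that the rate $\epsilon^{-4}$ comes from scaling down the utility. A different update meets the hypothesis of the lemma without any scaling. It needs only order $\epsilon^{-2}$ samples and oracle calls under the same assumptions (Theorem~\ref{thm:fast}).

\subsection{Related Work}

The closest work is \citet{tzfw25}, to whom the model, \texttt{PerDecCal} and Theorem~\ref{thm:main} are due. We know of no other proof of that theorem. Their argument has the same structure as the reduction for fair classification of \citet{agarwal18}, which rests on the game dynamics of \citet{fs96}. \citet{cotter19} give a compact general version. It too combines a regret bound with a theorem about approximate equilibria, and it leaves generalization to a separate argument.

Our ingredients are classical. \citet{young95} minimizes a maximum of linear functions with exponential weights and an oracle, and \citet{chen17} do so in a learning setting. Young derives his algorithm from the proof of the inequality of \citet{hoeffding63}, so the idea that one potential explains both is his. The hypothesis of Lemma~\ref{lem:potential} is Blackwell's condition for the exponential potential \citep{cbl03}, taken in expectation. Reading optimality and feasibility from a penalized objective is standard; see, for example, \citet{alabi18}. The step from decision calibration to swap regret is the known one \citep{noarov23,tzfw25}. Our contribution is to recognize \texttt{PerDecCal} as an algorithm of Young's type and to reduce its whole analysis to one lemma.

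For Theorem~\ref{thm:fast}, we take from \citet{agarwal18} the idea of loosening the empirical constraints by the sampling error. Treating the objective as a further constraint usually requires a binary search for its optimal value \citep{ahk12}. We use a running estimate instead, as \citet{rw05} do for the margin in boosting.

\section{Model and Preliminaries}

\paragraph{Predictors}
Examples $(x,y)$ come from an unknown distribution $\Ds$ on $\mathcal X\times[-1,1]^d$. The sender has a dataset $D=((x_t,y_t))_{t\le n}$ of independent examples and a finite class $\Hs$ of maps $h:\mathcal X\to[-1,1]^d$. A randomized predictor is a distribution $f\in\Delta(\Hs)$. For any bounded function $\psi(h;x,y)$, write
\[
\psi(f)=\E_{h\sim f}\E_{(x,y)\sim\Ds}\,\psi(h;x,y),
\qquad
\hat\psi(f)=\E_{h\sim f}\,\frac1n\sum_{t=1}^n\psi(h;x_t,y_t).
\]
Both are linear in $f$. We identify $h$ with the point mass at $h$.

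\paragraph{Receivers' Behavior Model}
Each receiver $i\in[N]$ has a set $\As_i$ of $m$ actions and a utility $v_i(a,y)$. Given the forecast $h(x)$, the receiver plays a \emph{strict best response}: a maximizer of $v_i(\cdot,h(x))$, with ties broken by a fixed rule. Let $b_i(h(x),a)\in\{0,1\}$ indicate that this action is $a$.

\begin{assumption}[Linearity and Lipschitzness]\label{as:lip}
Each $v_i(a,\cdot)$ is affine and $L$-Lipschitz with respect to $\|\cdot\|_\infty$.
\end{assumption}

\begin{definition}[Swap Regret]
The swap regret of $f$ is the maximum, over $i\in[N]$ and $\phi:\As_i\to\As_i$, of
\[
\E_{h\sim f}\E_{\Ds}\sum_{a\in\As_i}b_i(h(x),a)\bigl(v_i(\phi(a),y)-v_i(a,y)\bigr).
\]
\end{definition}

\paragraph{Decision Calibration}
Let $K=2Nmd$. Index by $k\in[K]$ the tuples $(s,i,j,a)$ with $s\in\{\pm1\}$, $i\in[N]$, $j\in[d]$ and $a\in\As_i$. The corresponding signed residual is
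\[
r_k(h;x,y)=s\,(h(x)_j-y_j)\,b_i(h(x),a)\in[-2,2].
\]

\begin{definition}[Decision Calibration Error]
$\DecCE(f)=\max_{k\in[K]}r_k(f)$.
\end{definition}

Fix a tolerance $\gamma\in[0,2]$. A larger tolerance can be replaced by $2$, since $\DecCE\le2$ always.

\begin{assumption}[Feasibility]\label{as:feas}
Some $f\in\Delta(\Hs)$ has $\DecCE(f)\le\gamma$.
\end{assumption}

\paragraph{Sender's Objective}
The sender earns $u(a_1,\dots,a_N,y)\in[0,1]$. Let $U(h;x,y)$ be this payoff when every receiver best responds to $h(x)$. The benchmark is
\[
\OPT=\max\{U(f):f\in\Delta(\Hs),\ \DecCE(f)\le\gamma\}.
\]
The feasible set is nonempty and compact, and we fix a maximizer $f^*$. The sender searches $\Hs$ through an oracle.

\begin{definition}[ERM Oracle]
For $\lambda\in\mathbb R_+^K$, $\ERM(D,\lambda)$ returns a minimizer over $h\in\Hs$ of
$-\hat U(h)+\sum_{k=1}^K\lambda_k(\hat r_k(h)-\gamma)$.
\end{definition}

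\section{A Potential Approach for Efficient Persuasive Prediction}\label{sec:main}

We first state the guarantee for \texttt{PerDecCal} (Algorithm~\ref{alg:main}), and then give the two ingredients of the analysis. Appendix~\ref{app:main} completes the proof.

\begin{theorem}[\citealp{tzfw25}]\label{thm:main}
Let Assumptions~\ref{as:lip} and~\ref{as:feas} hold, and let $\epsilon,\delta\in(0,1)$. Run \texttt{PerDecCal} with $C=2/\epsilon$, $\eta=\epsilon^2/300$,
\[
T>\frac{3600}{\epsilon^4}\ln(K+1)
\qquad\text{and}\qquad
n\ge\frac{3600}{\epsilon^4}\ln\frac{2(K+1)|\Hs|}{\delta}.
\]
With probability at least $1-\delta$, its output $\hat f$ has the following properties.
\begin{enumerate}
\item $\DecCE(\hat f)\le\gamma+\epsilon$.
\item Under strict best responses, the swap regret is at most $2mL(\gamma+\epsilon)$, and the sender's utility is $U(\hat f)\ge\OPT-\epsilon$.
\end{enumerate}
\end{theorem}

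Since $K=2Nmd$, these are the original bounds of $O(\log(Nmd)/\epsilon^4)$ rounds and $O(\log(|\Hs|Ndm/\delta)/\epsilon^4)$ samples.

The algorithm runs Hedge \citep{fs97} over the $K+1$ vertices of $\Lambda=\{\lambda\in\mathbb R_+^K:\|\lambda\|_1\le C\}$. We give the vertex $\lambda=0$ the index $k=0$ and define the constant function $r_0=\gamma$.

\begin{algorithm}[ht]
\caption{\texttt{PerDecCal} \citep{tzfw25}, with the Hedge update written out}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Dataset $D$, tolerance $\gamma$, dual bound $C$, step size $\eta$, number of rounds $T$.
\FOR{$t=1,\dots,T$}
\STATE Let $p_t$ be the distribution on $\{0,\dots,K\}$ with $p_{t,k}\propto\exp\bigl(\eta\sum_{\tau<t}(\hat r_k(h_\tau)-\gamma)\bigr)$.
\STATE Set $\lambda_t=C\,(p_{t,1},\dots,p_{t,K})$ and $h_t=\ERM(D,\lambda_t)$.
\ENDFOR
\ENSURE $\hat f=\mathrm{Uniform}(h_1,\dots,h_T)$.
\end{algorithmic}
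\end{algorithm}

\paragraph{A Single Objective}
For $k=0,\dots,K$, define the loss $\ell_k=r_k-U/C$. The difference between $\hat\ell_k$ and $\hat r_k-\gamma$ does not depend on $k$. Moreover, the oracle's objective in round $t$ equals $C\bigl(\sum_{k=0}^Kp_{t,k}\hat\ell_k(h)-\gamma\bigr)$. Algorithm~\ref{alg:main} therefore reads
\begin{equation}\label{eq:rewrite}
p_{t,k}\propto\exp\Bigl(\eta\sum_{\tau<t}\hat\ell_k(h_\tau)\Bigr),
\qquad
h_t\in\operatorname*{arg\,min}_{h\in\Hs}\sum_{k=0}^Kp_{t,k}\,\hat\ell_k(h).
\end{equation}
We will show that its output nearly minimizes the largest loss,
\begin{equation}\label{eq:R}
R(f)=\max_{0\le k\le K}\ell_k(f)=\max\{\gamma,\DecCE(f)\}-U(f)/C.
\end{equation}
We write $\hat R(f)=\max_{0\le k\le K}\hat\ell_k(f)$ for the empirical version.

\paragraph{A Single Potential}
The second ingredient controls all coordinates of an average at once.

\begin{lemma}\label{lem:potential}
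Let $\alpha\in(0,1]$ and $\eta=\alpha/50$. Let $Z_1,\dots,Z_S$ be random vectors in $[-5,5]^M$, and put $w_{t,k}=\exp(\eta\sum_{\tau<t}Z_{\tau,k})$. If $\E\langle w_t,Z_t\rangle\le0$ for every $t$, then
\[
\Pr\Bigl[\max_k\frac1S\sum_{t=1}^SZ_{t,k}\ge\alpha\Bigr]\le Me^{-\alpha^2S/100}.
\]
In particular, if the vectors are deterministic and $S>100\alpha^{-2}\ln M$, then all $M$ averages are below $\alpha$.
\end{lemma}

Applied to the examples, the lemma says that $\hat R$ is close to $R$. Applied to the rounds, it says that $\hat R(\hat f)$ is not much larger than $\hat R(f^*)$. The calibration and utility guarantees then follow from \eqref{eq:R}.

\section{Persuasive Prediction without a Dual Bound}\label{sec:fast}

This section is not needed for Theorem~\ref{thm:main}. In \eqref{eq:R} the utility is divided by $C=2/\epsilon$, so accuracy $\epsilon$ in the utility calls for accuracy of order $\epsilon^2$ in $R$. Algorithm~\ref{alg:fast} avoids this loss by giving the utility its own coordinate, which records the shortfall from a target $V_t$. The target is chosen so that the hypothesis of Lemma~\ref{lem:potential} holds.

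\begin{theorem}\label{thm:fast}
Let Assumptions~\ref{as:lip} and~\ref{as:feas} hold, and let $\epsilon,\delta\in(0,1)$. If
\[
T>\frac{900}{\epsilon^2}\ln(K+1)
\qquad\text{and}\qquad
n\ge\frac{900}{\epsilon^2}\ln\frac{2(K+1)|\Hs|}{\delta},
\]
then with probability at least $1-\delta$ the output of Algorithm~\ref{alg:fast} has both properties in Theorem~\ref{thm:main}.
\end{theorem}

\begin{algorithm}[ht]
\caption{Persuasive prediction with a moving target}
\label{alg:fast}
\begin{algorithmic}[1]
\REQUIRE Dataset $D$, tolerance $\gamma$, accuracy $\epsilon$, number of rounds $T$.
\STATE Set $\alpha=\epsilon/3$, $\eta=\alpha/50$, and $w_{1,k}=1$ for $k=0,\dots,K$.
\FOR{$t=1,\dots,T$}
\STATE Set $\lambda_t=(w_{t,1},\dots,w_{t,K})/w_{t,0}$ and $h_t=\ERM(D,\lambda_t)$.
\STATE Set $Z_{t,k}=\hat r_k(h_t)-\gamma-\alpha$ for $k\in[K]$.
\STATE Let $V_t$ be $\hat U(h_t)-\sum_{k=1}^K\lambda_{t,k}Z_{t,k}$ clipped to $[0,1]$, and set $Z_{t,0}=V_t-\hat U(h_t)$.
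\STATE Set $w_{t+1,k}=w_{t,k}\,e^{\eta Z_{t,k}}$ for $k=0,\dots,K$.
\ENDFOR
\ENSURE $\hat f=\mathrm{Uniform}(h_1,\dots,h_T)$.
\end{algorithmic}
\end{algorithm}

Each round still makes one call to the same oracle. The price is that the multipliers are bounded only by $e^{3\eta T}$, which is $(K+1)^{O(1/\epsilon)}$ for the smallest admissible $T$. The proof is in Appendix~\ref{app:fast}.

\appendix

\section{Missing Proofs in Section \ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
Let $W_t=\sum_kw_{t,k}$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
\[
W_{t+1}\le(1+25\eta^2)\,W_t+\eta\langle w_t,Z_t\rangle,
\qquad\text{so}\qquad
\E W_{S+1}\le Me^{25\eta^2S}.
\]
If some average is at least $\alpha$, then $W_{S+1}\ge e^{\eta\alpha S}=e^{50\eta^2S}$. By Markov's inequality, this has probability at most $Me^{-25\eta^2S}=Me^{-\alpha^2S/100}$. For deterministic vectors, a probability below $1$ is $0$.
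\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\alpha=\epsilon^2/6$, so that $\eta=\alpha/50$. All losses lie in $[-3,2]$, so their differences lie in $[-5,5]$.

\medskip\noindent\emph{The sample.}
For $t\le n$, let $Z_t$ have the $2(K+1)|\Hs|$ coordinates $\pm\bigl(\ell_k(h;x_t,y_t)-\ell_k(h)\bigr)$. It has mean zero and is independent of $w_t$, so Lemma~\ref{lem:potential} applies. With probability at least $1-\delta$, we have $|\hat\ell_k(h)-\ell_k(h)|\le\alpha$ for all $k$ and $h$. Averaging over $h$ and maximizing over $k$ gives $|\hat R-R|\le\alpha$ on $\Delta(\Hs)$. Fix such a sample and a run of the algorithm on it.

\medskip\noindent\emph{The rounds.}
For $t\le T$, now let $Z_{t,k}=\hat\ell_k(h_t)-\hat R(f^*)$ for $k=0,\dots,K$. By \eqref{eq:rewrite}, the weights $w_t$ are proportional to $p_t$, and
\[
\sum_kp_{t,k}\,\hat\ell_k(h_t)\le\sum_kp_{t,k}\,\hat\ell_k(f^*)\le\hat R(f^*).
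\]
This says that $\langle w_t,Z_t\rangle\le0$. Lemma~\ref{lem:potential} gives $\hat R(\hat f)\le\hat R(f^*)+\alpha$.

\medskip\noindent\emph{Utility and calibration.}
Together, $R(\hat f)\le R(f^*)+3\alpha=\gamma-\frac\epsilon2\OPT+\frac{\epsilon^2}2$. By \eqref{eq:R}, this is
\[
\max\{0,\ \DecCE(\hat f)-\gamma\}\ \le\ \frac\epsilon2\bigl(U(\hat f)-\OPT+\epsilon\bigr).
\]
The left side is nonnegative, so $U(\hat f)\ge\OPT-\epsilon$. The right side is at most $\frac\epsilon2(1+\epsilon)\le\epsilon$, so $\DecCE(\hat f)\le\gamma+\epsilon$.

\medskip\noindent\emph{Swap regret.}
Fix $i$ and $\phi$, and let $g_a$ be the gradient of $v_i(a,\cdot)$. Assumption~\ref{as:lip}, at the points $\operatorname{sign}(g_a)$ and $0$, gives $\|g_a\|_1\le L$. When $b_i(h(x),a)=1$, we have $v_i(\phi(a),h(x))\le v_i(a,h(x))$, and hence
\[
v_i(\phi(a),y)-v_i(a,y)\le\langle g_{\phi(a)}-g_a,\ y-h(x)\rangle.
\]
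Multiply by $b_i(h(x),a)$, take expectations, and sum over $a$. The regret is at most
\[
\sum_{a\in\As_i}2L\,\bigl\|\E_{h\sim\hat f}\E_\Ds[(y-h(x))\,b_i(h(x),a)]\bigr\|_\infty
\le2mL\,\DecCE(\hat f)\le2mL(\gamma+\epsilon).\qedhere
\]
\end{proof}

\section{Missing Proofs in Section \ref{sec:fast}}\label{app:fast}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Here $\alpha=\epsilon/3$. Apply the sample step above to $U,r_1,\dots,r_K$ in place of $\ell_0,\dots,\ell_K$. With probability at least $1-\delta$, each is within $\alpha$ of its empirical version on all of $\Delta(\Hs)$. Fix such a sample and a run on it. Then $\hat r_k(f^*)\le\gamma+\alpha$ for every $k\in[K]$.

Adding a constant to the oracle's objective does not change its minimizers, so
\[
\hat U(h_t)-\sum_{k=1}^K\lambda_{t,k}Z_{t,k}
\ \ge\ \hat U(f^*)-\sum_{k=1}^K\lambda_{t,k}\bigl(\hat r_k(f^*)-\gamma-\alpha\bigr)
\ \ge\ \hat U(f^*).
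\]
Since $\hat U(f^*)\in[0,1]$, the clipped value $V_t$ lies between $\hat U(f^*)$ and the left side. Therefore
\[
\langle w_t,Z_t\rangle=w_{t,0}\Bigl(V_t-\hat U(h_t)+\sum_{k=1}^K\lambda_{t,k}Z_{t,k}\Bigr)\le0.
\]
Also $Z_t\in[-5,5]^{K+1}$, so by Lemma~\ref{lem:potential} every coordinate has average below $\alpha$. Coordinate $0$ gives $\hat U(\hat f)\ge\hat U(f^*)-\alpha$, and coordinate $k\ge1$ gives $\hat r_k(\hat f)\le\gamma+2\alpha$. Passing to $\Ds$, we get $U(\hat f)\ge\OPT-3\alpha$ and $\DecCE(\hat f)\le\gamma+3\alpha$, where $3\alpha=\epsilon$. The swap regret step is unchanged.
\end{proof}

\section{Conventions for \texttt{PerDecCal}}\label{app:conventions}

This appendix matches our formulation to the one printed in \citet{tzfw25}. It is not used in the proofs.

\paragraph{Misprints}
Their best response is printed with $\arg\min$ for $\arg\max$, and their oracle has one occurrence of the quantal response $\tilde b_i$ for $b_i$. They print the two halves of a constraint $|e|\le\gamma$ as $s(e-\gamma)\le0$. This would force $e=\gamma$, so we use $se-\gamma\le0$. We allow affine receiver utilities, which include their linear ones.

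\paragraph{Parameters and initialization}
The value $C=2/\epsilon$ is the one used in their proof. They do not specify $\eta$; ours has the usual order $\sqrt{\ln(K+1)/T}$ at the smallest admissible $T$. They start from $\lambda_1=\frac CK\mathbf 1$, while Algorithm~\ref{alg:main} starts from $\frac C{K+1}\mathbf 1$. Residuals of opposite sign cancel under any constant vector, so in both cases the first oracle call maximizes $\hat U$.

\paragraph{The vertex $\lambda=0$}
Their analysis requires Hedge to compete with all of $\Lambda$, so we include the vertex $0$, as \citet{agarwal18} do. The theorem would be false without it. If $\|\lambda_t\|_1=C$ in every round, then $\gamma$ only shifts Hedge's gains and the oracle's objective by constants, and the output does not depend on $\gamma$.

Now take $N=d=1$, $y\equiv-\frac12$, actions $a\in\{\pm1\}$, $v_1(a,y)=(1+ay)/2$ and $u(a,y)=\mathbf 1[a=1]$. Let $\Hs$ consist of the two constant predictors $\pm\frac12$. A mixture with weight $q$ on $+\frac12$ has $U=\DecCE=q$. The theorem requires $q\le\epsilon$ when $\gamma=0$ and $q\ge1-\epsilon$ when $\gamma=1$. For $\epsilon<\frac12$, no single output does both.

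\end{document}
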